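# LIMITS OF ADAPTATION FOR THE COMPOSITE $T^2$ TEST

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite $T^2$ test groups $p$ variables greedily by their correlations and adds the Hotelling statistics of the groups. Its power is governed by a noncentrality $\delta$ computed from the population grouping, provided the greedy choices are separated by a gap $\omega$. For $n$ normal observations and groups of size two, we determine how large $\delta$ must be before any test can guarantee a given power. Suppose that $\log p=o(n)$ and $\log n=o(\log p)$. A bounded $\delta$ suffices if $n\omega^2$ exceeds a large multiple of $\log p$. If $n\omega^2=o(\log p)$, the required $\delta$ is $p^{1/2+o(1)}$. We also study the best pairing, which depends on the unknown mean. With known covariance, the noncentrality required of this pairing is $p^{1/6}$ for unrestricted tests and $p^{1/4}$ for quadratic tests, up to logarithmic factors. All rates are worst-case over the covariance matrix, and the least favourable matrices are nearly singular.

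*Key words and phrases:* Adaptation, Composite $T^2$ test, High-dimensional data, Minimax lower bound.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from $N_p(\mu,\Sigma)$, with $\Sigma$ positive definite, and consider
$$H_0:\mu=0\quad\text{versus}\quad H_1:\mu\ne0. \tag{1.1}$$
When $p\ge n$, the sample covariance matrix in Hotelling's statistic is often replaced by the identity (Bai and Saranadasa, 1996; Chen and Qin, 2010) or by its diagonal (Park and Ayyala, 2013). Feng, Zou, Wang and Zhu (2017), abbreviated as FZWZ hereafter, keep diagonal blocks chosen by a greedy algorithm. They give the limiting power $\Phi(-z_\alpha+\delta)$, where $\delta$ is the noncentrality of the blocks that the algorithm would choose from the population correlations.

This result has two restrictions. First, each greedy choice must beat its competitors by a gap $\omega$. FZWZ describe this assumption as technical, and one might expect that nearly tied groupings could be combined at little cost. Second, the greedy grouping need not be the most powerful one, which depends on $\mu$. Here one might expect adaptation to cost at most a logarithmic factor, as it does in nonparametric testing (Spokoiny, 1996).

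We show that removing either restriction costs a power of $p$ in the worst case, whatever test is used. We identify the exponents for blocks of size two. The table gives the noncentrality needed for a fixed power. Its last column assumes $\log p=o(n)$ and $\log n=o(\log p)$.

| Benchmark | $\Sigma$ known | $\Sigma$ unknown |
|---|---|---|
| Greedy pairing, $n\omega^2\ge C\log p$ | $O(1)$ | $O(1)$ |
| Greedy pairing, $n\omega^2=o(\log p)$ | $O(1)$ | $p^{1/2+o(1)}$ |
| Best pairing | $p^{1/6+o(1)}$ | $p^{1/2+o(1)}$ |

Later work on block tests gives power formulas for particular procedures. Hu, Tong and Genton (2024) select pairs by thresholding, assume a gap around the threshold, and note that the most powerful threshold is unavailable. Shin et al. (2026) use prescribed blocks. Lower bounds under dependence are known for Euclidean separation (Blanchard and Fermanian, 2021; Kotekal and Gao, 2021). The closest result is that of Wang (2027), for a model with $o(n)$ unknown spikes. There, tests built on one nonnegative quadratic form can lose power, and other tests recover the loss when there are $o(\sqrt n)$ spikes. Our example has $4n$ weak factors, and no test recovers the loss. We know of no earlier bounds over all tests that give the polynomial entries in the table.

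Section 2 states the results, Section 3 transfers them to two samples, and the Appendix contains the proofs.

## 2. One Sample Problem

### 2.1. Two benchmarks

Throughout, $p$ is even and $0<\alpha<\beta<1$ are fixed. A *pairing* $\mathcal O$ is a partition of $\{1,\dots,p\}$ into pairs. Let $\Sigma_{\mathcal O}$ be the corresponding block diagonal part of $\Sigma$, and put
$$\Lambda_{\mathcal O}=\Sigma^{1/2}\Sigma_{\mathcal O}^{-1}\Sigma^{1/2},\qquad 
\delta_{\mathcal O}=\frac{n\mu^T\Sigma_{\mathcal O}^{-1}\mu}{\sqrt{2\,\mathrm{tr}(\Lambda_{\mathcal O}^2)}}. \tag{2.1}$$
Since $\mathrm{tr}\,\Lambda_{\mathcal O}=p$, the Frobenius norm satisfies $\|\Lambda_{\mathcal O}\|_F\ge\sqrt p$. If $\Sigma$ and $\mathcal O$ are given, Chebyshev's inequality shows that $n\bar X^T\Sigma_{\mathcal O}^{-1}\bar X$ yields a test with level $\alpha$ and power $\beta$ once $\delta_{\mathcal O}$ exceeds a constant.

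The *greedy pairing* repeatedly removes the pair $A$ of remaining variables with the largest absolute correlation $|\rho_A|$. This is Algorithm 1 of FZWZ with $K=2$. We write $\Lambda$ and $\delta$ for the quantities (2.1) of this pairing. The second benchmark is $\delta^*=\max_{\mathcal O}\delta_{\mathcal O}$.

For $0<\omega\le1/30$, let $\mathcal S(\omega)$ be the class of positive definite matrices satisfying the following conditions.

**(C1)** At each greedy step, the chosen pair $A$ and every other pair $B$ of remaining variables satisfy
$$|\rho_A|-|\rho_B|>\omega\{(1-\rho_A^2)+(1-\rho_B^2)\}.$$

**(C2)** $\mathrm{tr}(\Lambda^4)\le \mathrm{tr}^2(\Lambda^2)/\log p$.

A normal sample correlation has asymptotic standard error $(1-\rho^2)/\sqrt n$. Thus these are explicit versions of Conditions (C1) and (C2) of FZWZ, except that $\omega$ may now vary with $n$ and $p$.

### 2.2. Theoretical results

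**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let $n,p\to\infty$, $0<\omega\le1/30$, and*
$$1\le t\le\sqrt p\,\exp\left\{-C_0\left(n\omega^2+\sqrt{\log p\,\log n}\right)\right\}. \tag{2.2}$$
*For any tests of size at most $\alpha+o(1)$ over $\mathcal S(\omega)$, there are alternatives $(\mu,\Sigma)$ with $\Sigma\in\mathcal S(\omega)$ and $t\le\delta\le7t$ at which the power is at most $\alpha+o(1)$.*

The example consists of long chains of highly correlated variables. The greedy algorithm exposes a particular increment near the end of a chain only if each of many close comparisons goes the same way. Exposed increments carry the signal. Most unexposed increments carry weak common factors, which the benchmark therefore ignores. The data do not show which increments are exposed, and the factors can then imitate the signal.

The next result shows that both the gap threshold and the factor $\sqrt p$ are of the right order.

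**Theorem 2.** *There is $C=C(\alpha,\beta)$ such that the following hold, with tests that have level $\alpha$ for every $\Sigma$.*

*(i) If $0<\omega\le 1/30$ and $n\omega^2\ge C\log p$, there is a test with power at least $\beta$ whenever (C1) holds and $\delta\ge C$.*

*(ii) If $n\ge C\log p$, the Bonferroni combination of all bivariate Hotelling tests has power at least $\beta$ whenever $\delta^*\ge C\sqrt p\log p$.*

Let $t(\omega)$ be the infimum of those $t$ for which some test has level $\alpha$ over $\mathcal S(\omega)$ and power at least $\beta$ whenever $\Sigma\in\mathcal S(\omega)$ and $\delta\ge t$. The two theorems give the following at once.

**Corollary 1.** *Suppose that $n,p\to\infty$, $\log p=o(n)$ and $\log n=o(\log p)$. Then $t(\omega)=O(1)$ if $n\omega^2\ge C\log p$, and $t(\omega)=p^{1/2+o(1)}$ if $n\omega^2=o(\log p)$.*

As $\delta^*\ge\delta$, they also give the last entry of the table, where $\Sigma$ is unrestricted.

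**Remark 1.** FZWZ take $\omega$ fixed and $\log p=o(n)$, which falls under the first case of Corollary 1. Neither assumption can simply be dropped.

- If $\omega$ is fixed and $\log p\ge4C_0\omega^2n$, Theorem 1 applies with $t=p^{1/5}$.
- If $n\asymp(\log p)^2$ and $\omega=n^{-1/3}$, every greedy comparison is decided by at least $n^{1/6}$ standard errors, and yet $t(\omega)=p^{1/2+o(1)}$.

We next take $\Sigma$ known and study the best pairing. Although there are $(p-1)!!$ pairings, their quadratic forms have a common upper bound of nearly the same trace.

**Proposition 1.** *For every $\Sigma$ there is a matrix $B$ such that $\Lambda_{\mathcal O}\preceq B$ for all pairings $\mathcal O$ and $\mathrm{tr}\,B\le Cp\log^3p$, with $C$ absolute.*

Let $t^*(\Sigma)$ be the infimum of those $t$ for which some level $\alpha$ test, allowed to depend on $\Sigma$, has power at least $\beta$ at every $\mu$ with $\delta^*\ge t$. Define $t^Q(\Sigma)$ in the same way for *quadratic tests*. These reject for large values of $\bar X^TW\bar X$, where the symmetric matrix $W$ is any function of $\Sigma$. They include the known-covariance versions of the diagonal, ridge, composite and Hotelling statistics, and all their linear combinations.

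**Theorem 3.** *There are $c,C>0$, depending only on $\alpha$ and $\beta$, such that for all $n$ and all large even $p$,*
$$c\,p^{1/6}\le\sup_\Sigma t^*(\Sigma)\le C\,p^{1/6}\log^3p,\qquad 
c\,p^{1/4}\le\sup_\Sigma t^Q(\Sigma)\le C\,p^{1/4}\log^3p .$$

**Remark 2.** Our lower bounds use nearly singular matrices. This is inherent in (C1). That condition makes the values $\operatorname{artanh}|\rho_A|$ of successive chosen pairs decrease by more than $\omega$, so the first pair has $1-|\rho_A|\le2e^{-(p-2)\omega}$.

Strong correlation is also needed for any pairing to gain much over the diagonal test. Let $D=\mathrm{diag}(\Sigma)$ and $\bar\rho=\max_A|\rho_A|$. Then $(1-\bar\rho)D\preceq\Sigma_{\mathcal O}\preceq2D$, so $\delta^*$ is at most $2/(1-\bar\rho)$ times the noncentrality of the diagonal test.

**Remark 3.** The test attaining $p^{1/6}$ scans very large sets, and we do not claim that it is efficiently computable. We have not determined the exponents for larger blocks.

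## 3. Two Sample Problem

Take independent samples of sizes $n_1$ and $n_2$ from $N_p(\mu_1,\Sigma)$ and $N_p(\mu_2,\Sigma)$, and let $n=n_1+n_2$. In (2.1), replace $\sqrt n\,\mu$ by $\sqrt{n_1n_2/n}\,(\mu_1-\mu_2)$.

**Corollary 2.** *With this replacement, Theorems 1–3 hold for testing $\mu_1=\mu_2$.*

Indeed, an orthogonal transformation of the observations gives $n$ independent normal vectors with covariance $\Sigma$. One has mean $\sqrt{n_1n_2/n}(\mu_1-\mu_2)$, one has mean $(n_1\mu_1+n_2\mu_2)/\sqrt n$, and the others have mean zero. Discarding the second leaves a one sample problem of size $n-1$, which gives the upper bounds. Setting its mean to zero gives a one sample problem of size $n$, and hence the lower bounds.

## 4. Appendix

Write $\ell=\log p$, $|\cdot|$ for the Euclidean norm and TV for total variation distance. Constants $c$ and $C$ may change from line to line. We use three facts.

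**(F1)** Suppose $X=\Gamma\zeta$ with $\zeta\sim N(\nu,I)$. Let $P_A$ be the orthogonal projection onto the span of the rows of $\Gamma$ indexed by $A$. Then
$$M_{\mathcal O}=\sum_{A\in\mathcal O}P_A=\Gamma^T\Sigma_{\mathcal O}^{-1}\Gamma .$$
Hence $M_{\mathcal O}$ and $\Lambda_{\mathcal O}$ have the same nonzero eigenvalues, and $\mu^T\Sigma_{\mathcal O}^{-1}\mu=\nu^TM_{\mathcal O}\nu$.

**(F2)** If $Z\sim N(\theta,I)$ and $Q\succeq0$, then $Z^TQZ$ has mean $\mathrm{tr}\,Q+\theta^TQ\theta$ and variance at most $2\|Q\|_F^2+4\|Q\|_F\,\theta^TQ\theta$.

**(F3)** For $m\ge r$, the singular values of an $r\times m$ standard normal matrix lie within $\sqrt r+s$ of $\sqrt m$ with probability at least $1-2e^{-s^2/2}$ (Davidson and Szarek, 2001).

### 4.1. Proof of Theorem 1

We compare two priors by moment matching, a method used by Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Step 3 is also related to the bounded indistinguishability of Bogdanov et al. (2016).

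Set
$$\kappa=6\omega\le\tfrac15,\qquad k=\lceil\sqrt\ell\,\rceil,\qquad L=\lceil4k^2\ell^2e^{4k+4n\kappa^2}\rceil,\qquad N=\lfloor p/(2L+4)\rfloor .$$
If $C_0$ is large, (2.2) forces $n\le p$ and $2L+4\le\sqrt p$. Also set
$$j=\left\lceil\sqrt{\ell/\log n}\,\right\rceil,\qquad \mathcal G=\{g\in\mathbb N_0^{4n}:\textstyle\sum_i g_i\le j\},\qquad G=|\mathcal G|\le(4n+1)^j,$$
$$\varepsilon=\frac{p^{-2/j}}{4j\sqrt n},\qquad \tau=\frac1{\ell\,2^jG^2}.$$

**Step 1. The construction.** We form $N$ chains. Chain $e$ consists of the $2L+4$ variables
$$\xi_{-1}=U,\qquad \xi_i=\xi_{i-1}+\eta^{e}\sqrt{s_i}\,W_i\quad(0\le i\le2L+2),$$
where $\eta>0$ will be taken small. Each chain has its own bits $b_1,\dots,b_L\in\{0,1\}$, and its weights are
$$s_0=2^{L+3},\qquad s_{2i-1}=2^i,\quad s_{2i}=2^i\exp\{\kappa(1-2b_i)\}\quad(1\le i\le L),$$
$$s_{2L+1}=2^{L+1},\qquad s_{2L+2}=1.4\cdot2^{L+1}.$$
An index $i$ with $b_i=1$ is called a *defect*.

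Write $Y=W_{2L+1}$. In a *signal chain*, $Y=V+a$, with $a>0$ chosen in Step 5. In a *factor chain of type* $g\in\mathcal G$, $Y=V+\varepsilon g^Tf$, where $f\sim N_{4n}(0,I)$ is common to all chains. In both cases $1\le\mathrm{var}\,Y\le1.1$. The variables $U$, $V$ and $W_i$ with $i\ne2L+1$ are standard normal and specific to the chain. They are mutually independent and independent of $f$.

Fewer than $2L+4$ coordinates remain. Fill them with independent pairs $(U,U+\eta^eW)$, $e=N+1,N+2,\dots$. The resulting covariance matrix is positive definite.

**Step 2. The greedy pairing.** Call a configuration of types and bits *admissible* if every factor chain has a defect. Let $S$ be the number of signal chains without a defect. We claim that for small $\eta$ every admissible configuration has $\Sigma\in\mathcal S(\omega)$ and, if $S\ge1$,
$$0.4\,\frac{nSa^2}{(L+2)\sqrt N}\le\delta\le0.9\,\frac{nSa^2}{(L+2)\sqrt N}. \tag{4.1}$$
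There are finitely many configurations, so we may fix one and let $\eta\to0$.

View a chain as a path whose edge $i$ joins vertices $i-1$ and $i$ and has length $s_i\,\mathrm{var}\,W_i$. Two vertices of chain $e$ at path distance $d$ have $1-\rho^2=\eta^{2e}d\,(1+o(1))$. Correlations between chains tend to zero. The algorithm therefore takes the filling pairs first and then exhausts the chains one at a time, always choosing the two closest remaining vertices.

If the chain has no defect, the algorithm takes edges $1,3,\dots,2L+1$ and then the pair $\{-1,2L+2\}$. If its first defect is $h$, the algorithm takes edges
$$1,3,\dots,2h-3,\qquad 2h,2h+2,\dots,2L+2,$$
and then the pair $\{-1,2h-2\}$. To verify this, we check that each choice is shorter than all its competitors in the chain by a factor of at least $e^\kappa$, noting that $e^\kappa<1.23$.

- At stage $i\le L$, up to and including the first defect, the lengths of edges $2i-1$ and $2i$ have ratio $e^{\pm\kappa}$, and the shorter is chosen.
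- At stage $L+1$ of a chain without defects, the corresponding ratio is at least $1.4/1.1$.
- At any stage $i\le L$, the chosen edge has length at most $2^ie^\kappa$. Edges beyond $2i$ have length at least $2^{i+1}e^{-\kappa}$, and $e^{3\kappa}<2$.
- At a stage $i>h$, the chosen edge has length at most $1.4\cdot2^i$. The stranded vertex $2h-2$ is at distance at least $s_{2i-3}+s_{2i-2}+s_{2i-1}\ge1.9\cdot2^i$ from all later remaining vertices.
- All distances from vertex $-1$ are at least $2^{L+3}$.

Put $u_A=1-\rho_A^2$. For a chosen pair $A$ and any competitor $B$, we have shown that $\liminf u_B/u_A\ge e^\kappa$. Since $|\rho_A|-|\rho_B|\ge(u_B-u_A)/2$,
$$\liminf\frac{|\rho_A|-|\rho_B|}{u_A+u_B}\ge\tfrac12\tanh(\kappa/2)>\omega .$$
This proves (C1).

Now apply (F1), letting $\zeta$ list the independent variables of Step 1, with $V+a$ in place of $V$ in signal chains. For a chosen pair, $P_A\to uu^T+ww^T$. Here $u$ is the coefficient vector of $U$, and $w\perp u$ is the normalized coefficient vector of the difference of the two variables.

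In a chain with a defect, none of these differences involves $Y$. By admissibility, the limit of $M_{\mathcal O}$ therefore does not involve $f$, and different chains contribute on orthogonal subspaces. Each chain has $L+2$ pairs. Its contribution has largest eigenvalue $L+2$ and squared Frobenius norm between $(L+2)^2$ and $2(L+2)^2$. Including the filling pairs,
$$N(L+2)^2\le\lim\mathrm{tr}(\Lambda^2)\le3N(L+2)^2,\qquad \lim\frac{\mathrm{tr}(\Lambda^4)}{\mathrm{tr}^2(\Lambda^2)}\le\frac1N<\frac1\ell .$$
This proves (C2).

A signal chain without a defect contributes $a^2$ to $\lim\nu^TM_{\mathcal O}\nu$ through edge $2L+1$, and at most $a^2/4$ through its last pair. All other chains contribute zero. Since $1/\sqrt6>0.4$ and $1.25/\sqrt2<0.9$, (4.1) follows.

**Step 3. Hiding the defects.** The bit $b_i$ enters the data only through the $n$ observations of $2^{-i/2}\sqrt{s_{2i}}W_{2i}$. These have law $Q_{b_i}$, where $Q_0=N_n(0,e^\kappa I)$ and $Q_1=N_n(0,e^{-\kappa}I)$. Their chi-squared divergence is
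$$\chi=\int\left(\frac{dQ_1}{dQ_0}-1\right)^2dQ_0=\{1-(1-e^{-2\kappa})^2\}^{-n/2}-1\le e^{4n\kappa^2}.$$

Let $q_0=2\ell/L$. The *even law* for the bits chooses an even $i\in\{0,\dots,k\}$ with probability $2^{1-k}\binom ki$ and then draws independent Bernoulli$(iq_0)$ bits. The *odd law* does the same with odd $i$. Under the odd law, the probability of no defect is at most $(1-q_0)^L\le p^{-2}$. Under the even law, it is some $\gamma\ge2^{1-k}$.

With Bernoulli$(q)$ bits, the $L$ observed vectors $y_1,\dots,y_L$ have density
$$\prod_{i=1}^L\left[1+q\left\{\frac{dQ_1}{dQ_0}(y_i)-1\right\}\right]=\sum_{r=0}^Lq^rE_r$$
with respect to $Q_0^{\otimes L}$. The $E_r$ are orthogonal in $L^2(Q_0^{\otimes L})$, with squared norms $\binom Lr\chi^r\le(L\chi)^r/r!$.

A $k$th finite difference annihilates polynomials of degree below $k$. So the terms with $r<k$ have the same average under the even and odd laws. For $q\le kq_0$ we have $q\sqrt{L\chi}\le e^{-2k}$, and the sum of the other terms has $L^2$ norm at most $e^{-2k^2}\le p^{-2}$. Thus the even and odd laws give distributions of $(y_1,\dots,y_L)$ within $p^{-2}$ in total variation.

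**Step 4. Hiding the signal.** Both priors first draw $\pi$ uniformly from the probability simplex on $\mathcal G$, and then generate the chains independently.

- Under the null prior, each chain is a factor chain with type drawn from $\pi$ and bits from the odd law.
- Under the alternative prior, each chain is a signal chain with bits from the even law with probability $\tau$. Otherwise it is generated as under the null prior.

Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting laws of the sample. By Step 3, giving the signal chains the odd law changes $\mathbb P_1$ by at most $Np^{-2}$. After this change, all variables other than the $Y$'s are independent of the $Y$'s and have the same law under both priors. It remains to compare the $N$ vectors in $\mathbb R^n$ formed by the observations of $Y$.

Condition on the $n\times4n$ matrix $F$ of observations of $f$. By (F3), its singular values lie in $[\sqrt n/2,4\sqrt n]$ except with probability $2e^{-n/8}$. Assume this event, and assume
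$$a\le\varepsilon/2. \tag{4.2}$$
Then there is $x$ with $|x|\le1$ and $\varepsilon Fx=a\mathbf 1$.

For a polynomial $R$ of degree at most $j$, Newton's forward difference formula gives
$$R(x)=\sum_{g\in\mathcal G}\ \prod_i\binom{x_i}{g_i}\,\Delta^gR(0).$$
Each binomial coefficient has absolute value at most one. Each $\Delta^gR(0)$ combines values of $R$ on $\mathcal G$ with total absolute weight at most $2^j$. Hence there are weights $c_g$, not depending on $R$, such that
$$R(x)=\sum_gc_gR(g),\qquad \sum_gc_g=1,\qquad \sum_g|c_g|\le2^jG. \tag{4.3}$$

Let $\phi$ be the $N_n(0,I)$ density. In the Hermite expansion of $\phi(y-v)/\phi(y)$, the $r$th term is a homogeneous polynomial of degree $r$ in $v$ and has squared $L^2(\phi)$ norm $|v|^{2r}/r!$. All the vectors $v=\varepsilon Fg$ and $v=\varepsilon Fx$ satisfy $|v|\le p^{-2/j}$. For them, the sum of the terms with $r>j$ has norm at most $p^{-2}$. The terms with $r\le j$ are matched by (4.3), so
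$$\Big\|\phi(\cdot-a\mathbf 1)-\sum_gc_g\phi(\cdot-\varepsilon Fg)\Big\|_{L^1}\le(1+2^jG)p^{-2}\le p^{-2}/\tau .$$

Given $(F,\pi)$, the $N$ vectors are independent. Under the null prior their density is $m_\pi=\sum_g\pi_g\phi(\cdot-\varepsilon Fg)$. Under the alternative prior it is within $p^{-2}$ in $L^1$ of $m_{\pi'}$, where $\pi'=(1-\tau)\pi+\tau c$.

The vector $\pi'$ is uniform on a simplex of relative volume $(1-\tau)^{G-1}$, lying in the same hyperplane as the probability simplex. Each $\pi_g$ has density at most $G$. Thus $\pi'$ has a negative coordinate with probability at most $2\tau G\sum_g|c_g|$. The laws of $\pi$ and $\pi'$ therefore differ in total variation by at most
$$\tau G+2\tau2^jG^2\le3/\ell .$$
Coupling $\pi'$ with the weights of the null prior and collecting the errors gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le2/p+2e^{-n/8}+3/\ell\to0. \tag{4.4}$$

**Step 5. The choice of $a$.** Take $a^2=5t(L+2)/(n\tau\gamma\sqrt N)$. Then (4.2) is equivalent to
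$$t\le t_0:=\frac{n\varepsilon^2\tau\gamma\sqrt N}{20(L+2)}.$$
The logarithms of $1/(n\varepsilon^2)$, $1/\tau$ and $1/\gamma$ are all $O(\sqrt{\ell\log n})$. Also $\log L=O(n\omega^2+\sqrt\ell)$ and $N\ge p/(4L+8)$. So (2.2) implies $t\le t_0$ when $C_0$ is large.

Under the alternative prior, $S$ is binomial with mean $N\tau\gamma$. This mean tends to infinity because $t_0\ge1$. Hence $S/(N\tau\gamma)\in[1/2,3/2]$ with probability tending to one. Under both priors, the configuration is admissible with probability at least $1-1/p$. When both events hold, (4.1) gives $t\le\delta\le7t$.

A test of size $\alpha+o(1)$ over $\mathcal S(\omega)$ rejects with probability at most $\alpha+o(1)$ under $\mathbb P_0$. By (4.4), the same holds under $\mathbb P_1$. It therefore holds at some admissible alternative with $t\le\delta\le7t$. □

### 4.2. Proof of Theorem 2

(i) Transform the sample orthogonally into independent vectors $Z_0\sim N(\sqrt n\mu,\Sigma)$ and $Z_1,\dots,Z_{n-1}\sim N(0,\Sigma)$. Let $r=\lceil1/\alpha\rceil$, and let $\hat\Sigma$ be the average of $Z_iZ_i^T$ over $i>r$. Let $\hat{\mathcal O}$ be its greedy pairing and $W=\hat\Sigma_{\hat{\mathcal O}}^{-1}$. Reject if
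$$Z_0^TWZ_0>\max_{1\le i\le r}Z_i^TWZ_i .$$
The level is at most $1/(r+1)$ by exchangeability. Wang (2027) also calibrates by reserved residual contrasts.

By (F3) and a union bound, with probability at least $1-p^2e^{-cn\omega^2}$ all $2\times2$ principal submatrices satisfy
$$(1-\omega/3)\Sigma_A\preceq\hat\Sigma_A\preceq(1+\omega/3)\Sigma_A .$$
Work on this event, and put $z_A=\operatorname{artanh}|\rho_A|$. For the two variables $\xi,\xi'$ in $A$,
$$e^{2z_A}=\max_{(x,y)\ne0}\frac{\mathrm{var}(x\xi+y\xi')}{\mathrm{var}(x\xi-y\xi')} .$$
Hence $|\hat z_A-z_A|\le\operatorname{artanh}(\omega/3)<\omega/2$. Condition (C1) gives $z_A-z_B\ge(|\rho_A|-|\rho_B|)/(1-\rho_B^2)>\omega$ at every step. So $\hat{\mathcal O}$ is the population pairing.

The matrix $Q=\Sigma^{1/2}W\Sigma^{1/2}$ now satisfies $\Lambda/2\preceq Q\preceq2\Lambda$. With $\theta=\sqrt n\,\Sigma^{-1/2}\mu$, this gives $\theta^TQ\theta\ge\delta\|Q\|_F/3$. By (F2) and Chebyshev's inequality, the conditional probability of acceptance is $O(r/\delta)$ for $\delta\ge1$.

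(ii) For a pair $A$, the statistic $T_A^2/(n-1)$ is a ratio of independent $\chi^2_2(\lambda_A)$ and $\chi^2_{n-2}$ variables, where $\lambda_A=n\mu_A^T\Sigma_A^{-1}\mu_A$. Under $H_0$ it exceeds $x$ with probability $(1+x)^{-(n-2)/2}$. The Bonferroni threshold is therefore $O(\ell/n)$. It is exceeded with probability at least $\beta$ once $\lambda_A$ is a large multiple of $\ell$. Finally, $\|\Lambda_{\mathcal O}\|_F\ge\sqrt p$ gives $\max_A\lambda_A\ge\delta^*/\sqrt p$. □

### 4.3. Proof of Proposition 1

We use the least-element lists of Cohen (1997) and an alternating argument of the kind used by Thorup and Zwick (2005). Apply (F1) with $\Gamma=\Sigma^{1/2}$, and let $v_1,\dots,v_p$ be its normalized rows. Let $\mathcal X=\{\pm v_i\}$, a set of $m=2p$ points.

Given an ordering of $\mathcal X$, let $H(x)$ consist of the points that come first in some closed ball centred at $x$. List $\mathcal X$ by distance from $x$. Every member of $H(x)$ is then a record, in that it precedes in the ordering all points listed before it. For a uniformly random ordering, the record indicators are independent with probabilities $1,1/2,\dots,1/m$. Hence $E\,2^{|H(x)|}\le m+1$. We may therefore fix an ordering with
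$$|H(x)|\le h:=\log_2\{m(m+1)\}\quad\text{for all }x.$$

Take $x\ne y$ and put $D=|x-y|$. The balls with radii $0,D,2D,\dots$ and centres alternating between $x$ and $y$ are nested. Let $z_0,z_1,\dots$ be their first points. These belong alternately to $H(x)$ and $H(y)$, and they are distinct until two consecutive ones coincide. Thus $z_i=z_{i+1}$ for some $i$ with $i+1\le2h$. This point lies in $H(x)\cap H(y)$ and is within $2hD$ of both $x$ and $y$.

Write $w_{xy}=(x-y)/|x-y|$ and $B_x=\sum_{z\in H(x)\setminus\{x\}}w_{xz}w_{xz}^T$. Splitting $x-y$ at the common point gives
$$w_{xy}w_{xy}^T\preceq8h^2(B_x+B_y).$$
For $A=\{i,j\}$, take $x=v_i$ and $y=\pm v_j$ with $x^Ty\ge0$. Then
$$P_A=w_{xy}w_{xy}^T+\frac{(x+y)(x+y)^T}{|x+y|^2}\preceq8h^2(B_x+B_y)+xx^T+yy^T .$$
Different pairs of a pairing use different points of $\mathcal X$. So $B=\sum_{x\in\mathcal X}(xx^T+8h^2B_x)$ dominates every $\Lambda_{\mathcal O}$, and $\mathrm{tr}\,B\le2p(1+8h^3)$. □

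### 4.4. Proof of Theorem 3

With $\Sigma$ known, $Z=\sqrt n\,\Sigma^{-1/2}\bar X\sim N_p(\theta,I)$ is sufficient, where $\theta=\sqrt n\,\Sigma^{-1/2}\mu$.

**Lower bounds.** Let $4bd\le p$, and let $f_1,\dots,f_d$ be independent normal variables with unit variance. Attach to each $f_i$ a total of $b$ quadruples
$$(U,\ U+\eta f_i+\eta^2W,\ V,\ V'),$$
each with its own independent standard normal $U,W,V,V'$. Let the other coordinates be independent standard normal. For a nonempty $J\subset\{1,\dots,d\}$, consider the alternative in which $f_i$ has mean $a/\sqrt n$ for $i\in J$ and mean zero otherwise.

In quadruples attached to $J$, pair the first variable with the second and the third with the fourth. In the other quadruples, pair the first with the third and the second with the fourth. Pair the remaining coordinates arbitrarily.

As $\eta\to0$, the matrix $M_{\mathcal O}$ of (F1) tends to a sum of two orthogonal parts. One is $b$ times the projection onto the factors in $J$. The other involves no factor and has eigenvalues at most 2 and trace at most $p$. Thus, for one small $\eta$ and all $J$ and $a$,
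$$\delta^*\ge\frac{|J|\,b\,a^2}{2\sqrt{|J|b^2+2p}}. \tag{4.5}$$

For unrestricted tests, take $b=\lfloor(p/4)^{1/3}\rfloor$ and $d=b^2$. Split the factors into $b$ groups of size $b$, and form $J$ by choosing one factor uniformly from each group. Then (4.5) gives $\delta^*\ge ca^2p^{1/6}$.

We now use the usual second moment bound for sparse means (see Baraud, 2002). Even if the factors are observed, the chi-squared divergence of this mixture from the null is
$$\{1+(e^{a^2}-1)/b\}^b-1\le\exp(e^{a^2}-1)-1 .$$
For a small constant $a$, this is less than $(\beta-\alpha)^2$. The average power of any level $\alpha$ test is then below $\beta$.

For quadratic tests, take $b=d=\lfloor\sqrt p/2\rfloor$ and $J=\{i\}$. Then (4.5) gives $\delta^*\ge ca^2$. Let $\theta_i$ be the corresponding value of $\theta$. Since $\Sigma^{-1/2}\Gamma$ has orthonormal rows, $\sum_i\theta_i\theta_i^T\preceq a^2I$. This matrix has rank at most $d$, so its Frobenius norm is at most $a^2\sqrt d$.

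Write a nonzero quadratic statistic as $Z^TQZ$, scaled so that $\|Q\|_F=1$. By the Cauchy–Schwarz inequality, some $i$ satisfies
$$\theta_i^T(Q^2)^{1/2}\theta_i\le s:=a^2/\sqrt d .$$
Suppose $s\le1$, and write $Z=\theta_i+g$. Then $Z^TQZ-g^TQg$ has second moment at most $5s$.

Carbery and Wright (2001) show that a nonzero polynomial $R$ of degree at most two in a standard normal vector satisfies $P\{|R|\le u(ER^2)^{1/2}\}\le C\sqrt u$ for all $u>0$. Apply this to $g^TQg$ minus the critical value, which has variance 2. The power at $\theta_i$ is then at most
$$\alpha+P(|Z^TQZ-g^TQg|>s^{1/4})+Cs^{1/8}\le\alpha+5s^{1/2}+Cs^{1/8}.$$
For a small constant $s$ this is below $\beta$, while $\delta^*\ge cs\sqrt d\asymp p^{1/4}$.

**Upper bound for quadratic tests.** Take $B$ from Proposition 1 and $T=Cp\ell^3\ge\mathrm{tr}\,B$. Let $\Pi$ project onto $d$ leading eigenvectors of $B$. Then $\|B(I-\Pi)\|_F^2\le T^2/d$, so
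$$Q=\Pi/\sqrt d+\sqrt d\,B(I-\Pi)/T$$
satisfies $\|Q\|_F^2\le2$.

Put $\theta'=\Pi\theta$ and $\theta''=\theta-\theta'$. By (F2), the test that rejects when $Z^TQZ>\mathrm{tr}\,Q+C_1$ has level $\alpha/2$ for a suitable constant $C_1$. It has power at least $\beta$ unless
$$|\theta'|^2\le C\sqrt d,\qquad \theta''^TB\theta''\le CT/\sqrt d. \tag{4.6}$$
Under (4.6), the bounds $\Lambda_{\mathcal O}\preceq B$ and $\|\Lambda_{\mathcal O}\|_F\ge\sqrt p$ give, for every pairing,
$$\delta_{\mathcal O}\le\sqrt2\,\frac{\theta'^T\Lambda_{\mathcal O}\theta'}{\|\Lambda_{\mathcal O}\|_F}+C\ell^3\sqrt{p/d}. \tag{4.7}$$
The first term is at most $\sqrt2|\theta'|^2\le C\sqrt d$. Taking $d=\lceil\sqrt p\,\rceil$ gives $t^Q(\Sigma)\le Cp^{1/4}\ell^3$.

**Upper bound for unrestricted tests.** We add a scan that reduces the first term of (4.7) to $C\ell^2d^{1/4}$. It rests on a covering bound, which we obtain by the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

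**Lemma 1.** *Let $\mathcal W$ be a set of $M\ge2$ vectors and let $\sigma>0$. Let $\mathcal U_\sigma$ be the set of means $E_\nu w$ of the distributions $\nu$ on $\mathcal W$ with $\|E_\nu ww^T\|_F\le\sigma$. For each integer $k\ge1$, $\mathcal U_\sigma$ contains a net of radius $r_k=4\sqrt\sigma\,(k^{-1}\log M)^{1/4}$ with at most $2M^k$ points.*

*Proof.* Take finitely many points of $\mathcal U_\sigma$ with mutual distances greater than $r_k$. Choose one of them, $u=E_\nu w$, uniformly at random. Given this choice, draw $w_1,w_2,\dots$ independently from $\nu$.

Let $h_i$ be the conditional entropy of $w_{i+1}$ given $w_1,\dots,w_i$. By exchangeability, $h_i-h_{i+1}$ is the conditional mutual information of $w_{i+1}$ and $w_{i+2}$ given $w_1,\dots,w_i$. Since $h_0\le\log M$, this information is at most $k^{-1}\log M$ for some $i<k$. Fix such an $i$, and put $\bar u=E(u\mid w_1,\dots,w_i)$.

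Let $P$ be the law of $(w_{i+1},w_{i+2})$. Let $P'$ be the law of two conditionally independent copies of $w_{i+1}$ given $w_1,\dots,w_i$. Then
$$\sum(\sqrt P-\sqrt{P'})^2\le\mathrm{KL}(P\|P')\le k^{-1}\log M .$$
The inner product of the two vectors has mean $E|u|^2$ under $P$ and $E|\bar u|^2$ under $P'$. Its second moment is at most $\sigma^2$ under $P$, and also under $P'$ by convexity of the Frobenius norm. The Cauchy–Schwarz inequality gives
$$E|u-\bar u|^2=E|u|^2-E|\bar u|^2\le2\sigma(k^{-1}\log M)^{1/2}=r_k^2/8 .$$

Thus $|u-\bar u|\le r_k/2$ with probability at least $1/2$. The vector $\bar u$ takes at most $M^k$ values, and each is within $r_k/2$ of at most one of the chosen points. So there are at most $2M^k$ points. A maximal separated set is the required net. □

Let $\mathcal W$ contain an orthonormal basis of the range of each $P_A$, together with the negatives of these vectors. Then $M\le2p^2$. For $\sigma\in\{2^{-i}:0\le i\le\log_2p\}$ and $k=1,2,4,\dots$, take nets $\mathcal N_{\sigma,k}$ from Lemma 1, and put $\mathcal N_{\sigma,1/2}=\{0\}$. Let $\mathcal D_k$ consist of the normalized nonzero differences $u-u'$ with $u\in\mathcal N_{\sigma,k}$ and $u'\in\mathcal N_{\sigma,k/2}$, for any of these $\sigma$. It has at most $e^{Ck\ell}$ elements.

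Take $d=\lceil p^{2/3}\rceil$. Reject if the quadratic test above rejects, or if $v^T\Pi Z>C_2\sqrt{k\ell}$ for some $k$ and some $v\in\mathcal D_k$. For large $C_2$, a union bound shows that the level is at most $\alpha$. If the power is below $\beta$, then (4.6) holds and
$$v^T\theta'\le C\sqrt{k\ell}\qquad\text{for all }k\text{ and }v\in\mathcal D_k .$$

For $u\in\mathcal U_\sigma$, let $u_k$ be a nearest point of $\mathcal N_{\sigma,k}$. Then $|u_k-u_{k/2}|\le C\sqrt\sigma(\ell/k)^{1/4}$. This includes $k=1$, because all points of $\mathcal U_\sigma$ have norm at most $\sqrt\sigma$. Sum the increments up to a power of two $k_*\asymp\sqrt d/\ell$, and bound the remainder by (4.6). This gives
$$u^T\theta'\le C\sqrt\sigma\left\{\ell^{3/4}k_*^{1/4}+d^{1/4}(\ell/k_*)^{1/4}\right\}\le C(\sigma\ell)^{1/2}d^{1/8}. \tag{4.8}$$

For any pairing, write $\Lambda_{\mathcal O}=\sum_{i=1}^pw_iw_i^T$ with $w_i\in\mathcal W$. Choose the signs and the order so that $y_i=w_i^T\theta'$ satisfies $y_1\ge\dots\ge y_p\ge0$. The uniform distribution on $w_1,\dots,w_s$ has
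$$\|E\,ww^T\|_F\le\min(1,\|\Lambda_{\mathcal O}\|_F/s),$$
and the right side is at least $p^{-1/2}$. Its mean $u$ therefore lies in $\mathcal U_\sigma$ for one of our values $\sigma\le2\|\Lambda_{\mathcal O}\|_F/s$. Since $y_s\le u^T\theta'$, (4.8) gives $y_s^2\le C\ell d^{1/4}\|\Lambda_{\mathcal O}\|_F/s$. Summing over $s$,
$$\theta'^T\Lambda_{\mathcal O}\theta'\le C\ell^2d^{1/4}\|\Lambda_{\mathcal O}\|_F .$$
By (4.7), power below $\beta$ thus implies $\delta^*\le C\ell^2d^{1/4}+C\ell^3\sqrt{p/d}\le Cp^{1/6}\ell^3$. □
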